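# The exact constant in the multivariate Komlós–Major–Tusnády approximation and some applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two centered random walks in a fixed dimension $d$, with the same nonsingular covariance matrix. Each step law is lattice or has a convolution power with a bounded density. One moment generating function is finite near the origin, and the other is finite everywhere, as in the Gaussian case. For every norm, we find the smallest $c$ such that the walks can be coupled within $(c+o(1))\log n$ up to time $n$. It is the supremum of the Erdős–Rényi lower bounds for the one-dimensional projections. No condition on third moments is needed. For such steps bounded in norm by $M$, the constant of Gaussian approximation is at most $M/4$, whatever the dimension and the norm. We compute it exactly for multinomial, Dirichlet and Wishart sequences.

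## 1 Introduction

Let $\|\cdot\|$ be any norm on $\mathbb R^d$, with dual norm $\|\cdot\|_*$. Let $X$ be a centered random vector such that $\Lambda(\lambda):=\log\mathbb E e^{\langle\lambda,X\rangle}$ is finite near the origin, and let $I$ be the Legendre transform of $\Lambda$. For $\rho>0$, the compact convex set $K_\rho:=\{I\le\rho^2/2\}$ has support function
$$H_\rho(\lambda)=\inf_{t>0}\frac{\Lambda(t\lambda)+\rho^2/2}{t}.\tag{1}$$
For a second vector $X'$, whose corresponding quantities carry a prime, define
$$c:=\sup_{\rho>0}\frac{\operatorname{dist}(K_\rho,K'_\rho)}{\rho^2}=\sup_{\|\lambda\|_*\le1}\ \sup_{\rho>0}\frac{|H_\rho(\lambda)-H'_\rho(\lambda)|}{\rho^2},\tag{2}$$
where dist is the Hausdorff distance for $\|\cdot\|$. A law is called *regular* if it is carried by a translate of a lattice, or if one of its convolution powers has a bounded density.

Our first aim (Theorem 1) is to show that, for regular laws with the same nonsingular covariance and with $\Lambda'$ finite everywhere, $c\log n$ is the asymptotic error of the best coupling of the two random walks. Our second aim is to compute $c$ when $X'$ is Gaussian. Bounded vectors are treated in Section 3.1, and Dirichlet and Wishart sequences in Section 3.2.

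The question was prompted by Ouimet (2022), who expands the ratio of the Dirichlet and normal densities and proposes such multivariate comparisons as a substitute for multiscale quantile couplings. The leading correction in that expansion is a cubic polynomial. We determine what such corrections cost when all scales must be coupled at once.

The rate $\log n$ is due to Komlós, Major and Tusnády (1975, 1976) for $d=1$, to Einmahl (1989) for sufficiently smooth multivariate laws, and to Zaitsev (1998) in general, with constants that grow like a power of $d$. Other scalar proofs were given by Chatterjee (2012) and Krishnapur (2020). For explicit scalar bounds, see Bretagnolle and Massart (1989) and Ye and Austern (2025). Our lower bound is the classical argument of Bártfai (1966) and Erdős and Rényi (1970). The contribution is a matching coupling for vectors, in an arbitrary norm and with a target that need not be Gaussian.

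We first use the dyadic scheme to write each walk, up to a small error, as a function of a Gaussian vector. We then move this vector along a flow that preserves its law. The flow makes the error created at each scale tangent to the sphere through the error accumulated so far, much as in vector balancing (Spencer, 1977). Only a scalar cubic term cannot be treated in this way, and it is controlled by a one-sided inequality (Lemma 4). Large deviations are recentered separately.

**Remark.** We write $|\cdot|$ for Euclidean norms, $|x|_1:=\sum_i|x_i|$ for an array of vectors, and $L:=\log n$. The operator $\Pi$ subtracts from an array its mean. Maps on $\mathbb R^d$ act on arrays entry by entry. We fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. A vector field $b$ is *divergence free* if $\mathbb E\langle\nabla f,b\rangle=0$ under the standard Gaussian law for all $f\in C_c^\infty$.

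## 2 Main result

**Theorem 1.** *Let $X,X'$ be centered and regular, with the same nonsingular covariance matrix. Assume that $\Lambda$ is finite near the origin and that $\Lambda'$ is finite everywhere. Let $S,S'$ be random walks with these step laws. Then $c<\infty$, and every coupling satisfies*
$$\liminf_{n\to\infty}\frac{\max_{t\le n}\|S_t-S'_t\|}{\log n}\ge c\quad\text{a.s.}$$
*There is a coupling for which the ratio converges to $c$ almost surely.*

The dimension and the laws are fixed, and the coupling may depend on the norm.

### 2.1 The lower bound and some reductions

Let $w:=\lfloor2L/\rho^2\rfloor$. The Erdős–Rényi law (see Deheuvels and Devroye, 1987) states that
$$w^{-1}\max_{t\le n-w}\langle\lambda,S_{t+w}-S_t\rangle\to H_\rho(\lambda)\quad\text{a.s.}$$
If $\|\lambda\|_*\le1$, the maxima for $S$ and $S'$ differ by at most $2\max_{t\le n}\|S_t-S'_t\|$. This proves the lower bound.

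For the upper bound, it suffices to prove the following. For every $\varepsilon>0$ and all large $n_0$, there are an $n\in[n_0,2n_0]$ and a coupling such that, with probability $1-O(1/L)$,
$$\max_{t\le n}\|S_t-S'_t\|\le(c+\varepsilon)L,\qquad\|S_n-S'_n\|\le L^{1/3}.\tag{3}$$
Indeed, concatenate independent couplings of lengths $n_j\asymp e^{j^2}$, with $\varepsilon_j\to0$ so slowly that the failure probabilities are summable. The first $j$ endpoint errors add up to $O(j^{5/3})=o(\log n_j)$ a.s., and $\log n_{j+1}\sim\log n_j$.

We may assume that the covariance is the identity. We may also assume that $c>0$, since otherwise the laws coincide. Norms that are smooth off the origin and have smooth duals approximate any norm within any factor larger than one. It is therefore enough to prove (3) for such norms.

For $Y\in\{X,X'\}$, set
$$q_Y(x,y):=\tfrac16\mathbb E[Y\langle Y,x\rangle\langle Y,y\rangle],\quad q_Y(x):=q_Y(x,x),\quad T_Y(x):=\langle q_Y(x),x\rangle,$$
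and let $q:=q_X-q_{X'}$ and $T:=T_X-T_{X'}$. By (1), uniformly on the unit sphere,
$$H_\rho(\lambda)=\rho|\lambda|+\rho^2T_X(\lambda)/|\lambda|^2+O(\rho^3),\qquad\rho\to0.$$
As $\rho\to\infty$, $2H_\rho(\lambda)/\rho^2$ decreases to $1/\sup\{t:\Lambda(t\lambda)<\infty\}$, and the corresponding limit for $X'$ is zero. Hence $c<\infty$ and
$$|T(\lambda)|\le c|\lambda|^2\|\lambda\|_*,\qquad\mathbb Ee^{t\|X\|}<\infty\ \text{ for }t<1/(2c).\tag{4}$$
Define the 2-homogeneous fields
$$f_0(y):=T(y)\,\nabla\|y\|_*/\|y\|_*,\qquad\tau:=f_0-q.$$
They satisfy $\|f_0(y)\|\le c|y|^2$ and $\langle\tau(y),y\rangle=0$.

We choose small numbers $\varepsilon,\eta,\delta,\theta$ and large numbers $k,k_0$, in this order. Here $1/\theta$, $k$ and $k_0$ are powers of two, and $\theta k\ge1$. Put $c_1:=c+\varepsilon$ and $R:=(8/\eta)^{1/2}$. Our conventions are as follows:

- $C$ depends only on the laws, the norm and any subscripts shown.
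- $C'$ may depend on all parameters except $k_0$ and $n$.
- Constants in $O(\cdot)$ may depend on all parameters except $n$.
- $o_*(L)$ is a quantity whose ratio to $L$ vanishes as $n\to\infty$ and then $k_0\to\infty$.

**Lemma 1.** *There are a constant $A\ge1$, independent of $\delta$, and smooth maps $h_X,h_{X'}:\mathbb R^d\to\mathbb R^d$ with the following properties.*

*(a) For $Y\in\{X,X'\}$, $h_Y(y)=y+q_Y(y)$ when $|y|\le\delta$, and $|\nabla h_Y(y)-\mathrm{Id}|\le A|y|$ for all $y$.*

*(b) For $\rho\le R$, the images of $\{|y|\le\rho\}$ under $h_X$ and $h_{X'}$ are within Euclidean Hausdorff distance $\varepsilon\rho^2$ of $K_\rho$ and $K_\rho'$, respectively.*

*(c) $\|h_X(y)-h_{X'}(y)+\{1-\chi(|y|/\delta)\}\tau(y)\|\le c_1|y|^2$ for $|y|\le R$.*

The proof is in Appendix A.

### 2.2 Gaussian coordinates

Take $n=\ell N$, where $\ell\in[\eta L,2\eta L]$ is an integer and $N$ is a power of two. Divide time into $N$ *sites* of $\ell$ steps, and arrange the sites on a cycle. Group them into *blocks* of $k_0$ sites. Let $\omega_i=(z_i,y_i)\in\mathbb R^d\times\mathbb R$, $i\le N$, be independent standard Gaussian vectors. The *path* of an array is the linear interpolation of its partial sums.

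A *tree* is a nested system of arcs, called nodes. Its root is the whole cycle, and each node $J$, of $|J|$ sites, is split into $k_J$ equal children. The children of a *bottom* node are sites. Nodes other than the root and the bottom nodes are *upper* nodes.

Let $z^J$ be the array of the sums of $z$ over the children of $J$, normalized to be standard Gaussian. Let $\bar z^J$ be its mean and $u^J:=\Pi z^J$. In any tree, the arrays $u^J$ and the normalized total sum form an orthogonal decomposition of $z$.

We use two trees.

- The tree $\mathcal T_0$ is binary down to the blocks, which are its bottom nodes.
- The random tree $\mathcal T$ is rotated by a uniform multiple of $k_0$. Below the root, its node lengths are the numbers $k_02^\alpha k^j<N$, $j\ge1$, where $\alpha$ is uniform on $\{0,\dots,\log_2k-1\}$.

For either tree, let $Q_Y(z)\in(\mathbb R^d)^N$ be the sum over all nodes of the arrays
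$$\Pi q_Y(u^J)+3q_Y(\bar z^J,u^J),$$
where each entry is divided equally among the sites of the corresponding child. Write $Q:=Q_X-Q_{X'}$. The contribution of $J$ to $\langle Q(z),z\rangle$ is $(k_J/|J|)^{1/2}\{\sum_iT(z_i^J)-k_JT(\bar z^J)\}$. These terms telescope. Thus, for every tree,
$$\langle Q(z),z\rangle=\sum_iT(z_i)-NT\Big(N^{-1}\sum_iz_i\Big),\qquad\mathbb EQ=0.\tag{5}$$
Finally, let $\Pi_0$ subtract the mean in each block, and set
$$\varphi_Y(x):=\ell\,(h_Y-\mathrm{id}-q_Y)(x/\sqrt\ell),\qquad D_Y(z):=Q_Y^{\mathcal T_0}(z)+\Pi_0\varphi_Y(z).$$
Put $\varphi:=\varphi_X-\varphi_{X'}$ and $D:=D_X-D_{X'}$.

For $r\in\{1,2,4,\dots,N\}$, let $\mathcal E(i,r)$ be the maximum of $r^{-1}|\sum_{j\in B}z_j|^2$ over arcs $B$ lying within distance $r$ of site $i$. Let $\mathcal G$ be the event on which the following hold.

- **(G1)** $\sum_r\mathcal E(i,r)\le CL$ for every $i$.
- **(G2)** $|z^J|^2\le2\log(N/|J|)+L^{3/4}$ for every node of every tree. For bottom nodes, this holds with $\sum_{i\in J}y_i^2$ added on the left.
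- **(G3)** $\sum_jU_j^2\mathbf 1\{U_j^2\ge\sqrt L\}\le CL$ for every $i$ and $\alpha$. Here $U_j$ is the maximum of $|u^J|$, over all rotations, for the upper node $J\ni i$ of level $j$.

Lemma 2 shows that $\mathbb P(\mathcal G^c)=O(e^{-\sqrt L})$. On $\mathcal G$, the mean of $z$ over a block or a bottom node is at most $(3L/k_0)^{1/2}$ in norm. Moreover, at most $C'$ entries of $z^J$ or $u^J$ lie in the support of $\varphi_Y$. Consequently, for every bottom node,
$$|\varphi_Y(z^J)-\varphi_Y(u^J)|_1=o_*(L).\tag{6}$$

**Proposition 1.** *The walk $S$ can be coupled with $\omega$ so that, with probability $1-o(1/L)$,*
$$\max_{i\le N}\Big|S_{i\ell}-\sum_{j\le i}\{\sqrt\ell z_j+D_X(z)_j\}\Big|\le C\varepsilon L,\qquad\Big|S_n-\sqrt\ell\sum_jz_j\Big|\le CL^{1/4},$$
*and the norms of the steps in each site $i$ add up to at most $c_1|\omega_i|^2+C\varepsilon L$. The same holds for $S'$, with $D_{X'}$.*

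**Proposition 2.** *There are a divergence-free Borel field $b=(b^z,b^y)$ with $\sum_ib^z_i=0$, and a vector $v_0(\omega)$ with $\mathbb E|v_0|^2=O(L)$, such that the following holds. Let $V$ be the path of $D-b^z$. On $\mathcal G$, for every site $i$ and block $B$,*
$$\|V(i-\tfrac12)+v_0\|+\tfrac12c_1|\omega_i|^2\le(c+C\varepsilon)L,\tag{7}$$
$$\Big|\sum_{j\le i}b^z_j\Big|\le C'L,\qquad\Big(\sum_{j\in B}|b_j|^2\Big)^{1/2}\le C\delta\sqrt{\ell L}+o_*(L).\tag{8}$$
*On the whole space, the maxima of these left-hand sides have second moments $O(L^4)$.*

Proposition 1 is proved in Appendix B, and Proposition 2 in Section 2.4.

### 2.3 Proof of the upper bound

We use the superposition principle (Ambrosio, Gigli and Savaré, 2008, Theorem 8.2.1). Since $b$ is square integrable and divergence free, it gives a random absolutely continuous curve $\omega(s)$, $0\le s\le1$, such that $\dot\omega=b(\omega)/\sqrt\ell$ and each $\omega(s)$ is standard Gaussian. By Proposition 1, attach $S$ to $\omega(0)$ and $S'$ to $\omega(1)$. The curve preserves $\sum_iz_i$, so the endpoint bound in (3) holds.

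By the Cauchy–Schwarz and Markov inequalities, outside an event of probability $O(1/L)$:

- $\omega(0)$ and $\omega(1)$ belong to $\mathcal G$;
- $\int_0^1\|v_0(\omega(s))\|\,ds\le\varepsilon L$;
- times with $\omega(s)\notin\mathcal G$ contribute at most $1$ to each integral below.

By (8), the restriction of $\omega$ to a block moves by at most $C\delta\sqrt L+o_*(L)/\sqrt L$. The normalized sum over an arc $J$ moves by at most $C'L/\sqrt{\ell|J|}$. Between two points of $\mathcal G$, the binary nodes therefore change the path of $D_Y$ by at most
$$C'L^{3/2}\sum_{j\ge0}(2^jk_0\ell)^{-1/2}=o_*(L).$$
By Lemma 1(a), the block terms of that path change by at most $CA\delta L+o_*(L)$, and so does each $|\omega_i|^2$. Take $\delta\le\varepsilon/A$. Proposition 1 now gives
$$\max_i\Big|S_{i\ell}-S'_{i\ell}-\int_0^1V(i;\omega(s))\,ds\Big|\le C\varepsilon L.$$

Within a site, the distance from a walk to the average of its two endpoint values is at most half the sum of the norms of its steps. For $S$, this is at most $\frac12c_1|\omega_i(0)|^2+C\varepsilon L$. For $S'$, it is at most $\varepsilon L$ in every site with probability $1-O(n^{-2})$, by Chernoff's bound with exponent $4/\varepsilon$, provided $\eta$ is small. Integrating (7) over $s$ proves (3), with $C\varepsilon$ in place of $\varepsilon$. $\square$

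### 2.4 Proof of Proposition 2

**Step 1: construction.** Fix $\mathcal T$. Starting at the root, we assign a zero-sum array $F_J$ to each node. We omit the superscript $J$ on $u$ and $\bar z$. Let $V_J$ be the path that vanishes off $J$, is linear on each child, and has increments $F_J+3q(\bar z,u)$.

The reference array is $F^\flat:=\Pi q(u)$, with $\Pi_0\varphi(u)$ added at bottom nodes. At the root, take $F_J:=F^\flat$. At any other node, let $e$ be the sum of the paths of its ancestors at its left endpoint. Let $\xi:=u$ at an upper node and $\xi:=(u,(y_i)_{i\in J})$ at a bottom node. We define two candidates for $F_J$.

*The steering field, for upper nodes.* Put
$$\Phi(x):=(\|x\|^2+L^{3/2})^{1/2},\qquad\lambda:=\nabla\Phi(e),\qquad\nu:=\lambda/|\lambda|,$$
with any unit vector $\nu$ if $\lambda=0$. Then $\|\lambda\|_*\le1$, so $|\lambda||T(\nu)|\le c$ by (4). In an orthonormal basis containing $\nu$, every monomial of $T$ except one contains a coordinate orthogonal to $\nu$. Hence
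$$T(x)=T(\nu)\langle\nu,x\rangle^3+\langle q_\perp(x),x\rangle,$$
where $q_\perp$ is quadratic, has bounded coefficients, and takes values in $\nu^\perp$. Let $G^\pm$ be the scalar paths of Lemma 4, and choose the sign to be that of $T(\nu)$. Set
$$F^0_i:=T(\nu)\{G^\pm(i)-G^\pm(i-1)\}\,\nu+(\Pi q_\perp(u))_i,$$
where $G^\pm$ is evaluated on the array $\langle\nu,u\rangle$. This field is quadratic in $u$, and $\langle F^0-F^\flat,u\rangle=0$.

*The recentering field.* At an upper node, let $f_i:=f_0(u_i)$. At a bottom node, let
$$f_i:=q(u_i)+\varphi(u_i)+\Big\{1-\chi\Big(\frac{|u_i|}{\delta\sqrt\ell}\Big)\Big\}\tau(u_i)-v_i,\qquad v_i:=\frac{\langle\varphi(u_i),\bar u_{B(i)}\rangle}{|u_i|^2}\,u_i,$$
where $\bar u_{B(i)}$ is the mean of $u$ over the block containing $i$. On $\mathcal G$, Lemma 1(c) gives $\|f_i+v_i\|\le c_1|u_i|^2$, and the argument for (6) gives $|v|_1=o_*(L)$.

Define $a:=c_1|\xi|^2/2$, $M_J:=c_1\log(N/|J|)+\varepsilon L$, and
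$$p:=-\sum_i\Big(\frac12-\frac{i-1/2}{k_J}\Big)f_i-\frac{a\,e}{\max(M_J,\|e\|)},\qquad\pi(t):=\min\Big\{1,\frac t{\theta k_J},\frac{k_J-t}{\theta k_J}\Big\}.$$
With $\pi'_i:=\pi(i)-\pi(i-1)$, set
$$F^1:=\Pi f+\pi'p-\frac{\langle\pi'p,u\rangle}{|\xi|^2}\,\xi.$$
At a bottom node the last term has a $y$-component, which is not counted in $V_J$. The choice of $v_i$ and the identity $\langle\tau(x),x\rangle=0$ give $\langle F^1-F^\flat,\xi\rangle=0$.

Let a tilde denote the divergence-free modification of Lemma 3. At a bottom node, take $F_J:=F^\flat+(F^1-F^\flat)^\sim$. At an upper node, write $\chi_J:=\chi(|u|^2/\sqrt L)$ and take
$$F_J:=F^0-\mathbb E_uF^0+\{\chi_J(F^1-F^0)\}^\sim .$$
Then
$$F_J=(1-\chi_J)(F^0-\mathbb E_uF^0)+\chi_JF^1+O(1)\mathbf 1\{|u|^2\ge\sqrt L\}.\tag{9}$$

The vector $e$ depends only on coordinates orthogonal to $\xi$. By Lemma 3, each $F_J-F^\flat$ is therefore divergence free. By (5) and the same lemma, so is
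$$b^{\mathcal T}:=Q^{\mathcal T_0}-Q^{\mathcal T}-\sum_J(F_J-F^\flat),$$
where entries are again divided equally among sites. Let $b$ and $v_0$ be the averages over $\mathcal T$ of $b^{\mathcal T}$ and $\sum_JV_J(0)$. By (6), on $\mathcal G$,
$$V(t)+v_0=\mathbb E_{\mathcal T}\sum_JV_J(t)+o_*(L).\tag{10}$$

**Step 2: one branch.** Work on $\mathcal G$, and fix a point $t$ of site $i$. Let $J_0\supset J_1\supset\cdots$ be the nodes containing $i$. Write
$$W_j:=\sum_{l\le j}V_{J_l}(t),\qquad\mathcal E_j:=\mathcal E(i,|J_j|),\qquad d_j:=\|W_{j-1}-e_{J_j}\|.$$
Call $J_j$ *near* if $t$ is within $2\theta|J_j|$ of one of its endpoints. Call it *large* if it is a bottom node, or an upper node with $|u|^2\ge\sqrt L$. By (G2) and (G3), the sum of $|\xi|^2$ over the large nodes is at most $CL$. In particular, the $O(1)$ terms in (9) add up to $O(\sqrt L)$. Also, $W_0=O(L^{3/4})$.

We claim that
$$\sum_jd_j\le C_kL,\qquad d_j\le C\mathcal E_j+CL/\sqrt{\theta k}+o(L).\tag{11}$$
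The increment of $V_{J_l}$ over $J_j$ is at most $k^{l+1-j}$ times its increment over $J_{l+1}$. The latter is at most $C_k(1+\mathcal E_l)$, so (G1) gives the first bound.

For the second bound, the entry of $F^1+3q(\bar z,u)$ at a child $m$ is at most $C(|u_m|^2+|\bar z|^2+|u|^2/\sqrt{\theta k})$. The other terms in (9) are $O(\sqrt L)$. For the parent of $J_j$, we have $|\bar z|^2\le3L/k$ and $|u_m|^2\le2\mathcal E_j+2|\bar z|^2$. Older ancestors contribute at most $CL/k+o(L)$. This proves (11).

Suppose that $J_j$ is an upper node with $|u|^2\le2\sqrt L$. Let $P^0$ be the path of $F^0-\mathbb E_uF^0$ at $t$. Since $\nabla\Phi$ is $CL^{-3/4}$-Lipschitz,
$$\Phi(W_{j-1}+P^0)\le\Phi(W_{j-1})+\langle\lambda,P^0\rangle+CL^{-3/4}|P^0|(d_j+|P^0|).$$
Here $|P^0|\le C_k\min(\sqrt L,1+\mathcal E_j)$, so the last terms add up to $O(L^{3/4})$ along the branch. The field $q_\perp$ does not contribute to $\langle\lambda,P^0\rangle$. Lemma 4 thus gives
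$$\langle\lambda,P^0\rangle\le c\log k+C_\theta(1+\mathcal E_j)+C\mathbf 1_{\rm near}\,\Sigma_j,\qquad\Sigma_j:=\sum_{|J_j|/k\le r\le2|J_j|}\{1+\mathcal E(i,r)\}.\tag{12}$$

Now suppose that $J_j$ is large, and let $\gamma_j:=a/\max(M_{J_j},\|e\|)$. By (G2), $\gamma_j\le1$. The sum of the $\gamma_j$ over large nodes is at most $C/\varepsilon$. Let $x\in[0,k_J]$ be the position of $t$ in the node. The path of $F^1$ at $t$ is
$$P^1=\sum_ms_m(x)f_m-\gamma_je+\{\pi(x)-1\}p-\frac{\langle\pi'p,u\rangle}{|\xi|^2}\,w(x),$$
where $w$ is the path of $u$ and
$$s_m(x):=\min\{1,(x-m+1)_+\}-\frac12-\frac{x-m+1/2}{k_J}.$$
Since $|s_m|\le1/2$, the first sum has norm at most $a$, plus $o_*(L)$ at the bottom node. The third term is at most $C\mathbf 1_{\rm near}|\xi|^2$. The fourth is at most $C\sup|w|^2/(\theta k_J)\le C_\theta\mathcal E_j$. Moreover,
$$\begin{aligned}\|W_{j-1}-\gamma_je\|+a&\le(1-\gamma_j)\|W_{j-1}\|+\gamma_jd_j+\gamma_j\max(M_{J_j},\|e\|)\\&\le\max(\|W_{j-1}\|,M_{J_j})+2\gamma_jd_j.\end{aligned}\tag{13}$$
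At the bottom node, $s_m(m-1/2)=0$. When $t=i-1/2$, the bound $a+o_*(L)$ for the first sum therefore remains valid after adding $c_1|\omega_i|^2/2$.

The path of $3q(\bar z,u)$ is at most $C\mathcal E_j$. By (9), (12), (13) and the convexity of $\Phi$, we have
$$\Phi(W_j)\le\max\{\Phi(W_{j-1})+c\log k,\ M_{J_j}+L^{3/4}\},$$
up to the additive errors just listed. There are at most $\log|J_j|/\log k$ nodes below $J_j$, and $M_{J_j}+c\log|J_j|\le(c+2\varepsilon)L$. Iterating and using (11), we obtain
$$\begin{aligned}\Big\|\sum_JV_J(t)\Big\|\le{}&(c+2\varepsilon)L+C_\theta\sum_{j\ge1}(1+\mathcal E_j)\\&+C\sum_{j\ge1}\mathbf 1_{\rm near}(\Sigma_j+|\xi|^2\mathbf 1_{\rm large})+\frac{CL}{\varepsilon\sqrt{\theta k}}+o_*(L).\end{aligned}\tag{14}$$
For $t=i-1/2$, the term $c_1|\omega_i|^2/2$ may be added on the left.

**Step 3: averaging over trees.** Each dyadic length occurs for at most one value of $\alpha$. By (G1), the first sum in (14) has average at most $CL/\log k$. Given $\alpha$, each $J_j$ is near with probability at most $6\theta$. By (G1)–(G3), the second sum has average at most $C\theta L$. Taking $\theta$ small and then $k$ large, we deduce (7) from (10).

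The path of $D$ and the path $V$ are at most $C'L$ on $\mathcal G$. This gives the first bound in (8). It also shows that the mean of $b^z$ on a block contributes $C'L/\sqrt{k_0}$ to the second bound.

Up to an array that is constant on $B$, the field $Q^{\mathcal T_0}-Q^{\mathcal T}$ equals $q(\bar u_B,u-\bar u_B)$ there, where $u$ belongs to the bottom node of $\mathcal T$ containing $B$. Its Euclidean norm is at most $CL/\sqrt{k_0}$. In $F_J-F^\flat$ at that node, the term involving $\tau$ has norm at most $C\delta\sqrt\ell\,|u|$. All other nonconstant terms, including the $y$-component, have norm $o_*(L)$. This proves (8).

Everywhere, $|V_J|=O(1+|z^J|^2+|\xi|^2)$, and the other node contributions obey the same bound. Since a branch has $O(L)$ nodes, the moment bounds follow.

Finally, fix $\mathcal T$ and consider the branch through $0$. The values at $0$ of the paths of $F^0-\mathbb E_uF^0+3q(\bar z,u)$ are martingale differences with variance $O(1)$. At an upper node, such a value differs from $V_J(0)$ only when $|u|^2\ge\sqrt L$, which has probability $O(e^{-\sqrt L/3})$. The root and the bottom node have bounded second moments. Hence $\mathbb E|\sum_JV_J(0)|^2=O(L)$, and Jensen's inequality gives the bound on $v_0$. $\square$

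## 3 Applications

In this section $X'$ is Gaussian. Thus $H'_\rho(\lambda)=\sigma\rho$, where $\sigma^2$ is the variance of $\langle\lambda,X\rangle$.

### 3.1 A dimension-free bound for bounded vectors

**Theorem 2.** *Let $X$ be centered and regular, with nonsingular covariance and $\|X\|\le M$ a.s. Then $c\le M/4$. Equality holds for simple random walk on $\mathbb Z^d$ in the $\ell^1$ norm, where $c=1/4$. It also holds for centered multinomial counts with positive cell probabilities $r_1,\dots,r_{d+1}$ in the norm $\max_B|\sum_{i\in B}x_i|$, where $c=(1-\min_ir_i)/4$.*

*Proof.* Let $\|\lambda\|_*\le1$, $\lambda\neq0$, and put $p:=\sigma^2/(M^2+\sigma^2)$. Let $Y$ be a centered Bernoulli$(p)$ variable multiplied by $M/(1-p)$. Quadratic Hermite interpolation of the exponential, as in Hoeffding (1963), gives
$$\mathbb Ee^{-tY}\le\mathbb Ee^{t\langle\lambda,X\rangle}\le\mathbb Ee^{tY},\qquad t>0.$$
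The Bernoulli rate function is $\int_p^x\frac{x-s}{s(1-s)}\,ds$. Compare its integrand with $2(\sqrt x-\sqrt s)/\{(1-p)\sqrt s\}$. The rate function is then at least $2(\sqrt x-\sqrt p)^2/(1-p)$ for $x\ge p$, and at most this quantity for $0\le x\le p$. The endpoints $x_\pm$ of its sublevel set at $\rho^2/2$ therefore satisfy
$$x_\pm\le\big(\sqrt p\pm\tfrac12\rho\sqrt{1-p}\big)^2.$$
By (1), $|H_\rho(\lambda)-\sigma\rho|\le M\rho^2/4$.

For $x_-$ there is equality at $\rho=2\sqrt{p/(1-p)}$, where both sides vanish. So $c=M/4$ whenever some projection is distributed as $Y$. For simple random walk, take the sum of the coordinates. For the multinomial, take the least likely cell. $\square$

### 3.2 Dirichlet and Wishart sequences

Let $a\in(0,\infty)^{d+1}$, and let $\Gamma_1(n),\dots,\Gamma_{d+1}(n)$ be independent random walks with Gamma$(a_i,1)$ steps. Then
$$P_n:=\frac{(\Gamma_1(n),\dots,\Gamma_d(n))}{\sum_i\Gamma_i(n)}$$
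has the Dirichlet$(na)$ law studied by Ouimet (2022). Write $r:=\mathbb EP_n$ and $\varepsilon_n:=1/(n\sum_ia_i)$. Let $e_1,\dots,e_d$ be the standard basis, and put $e_{d+1}:=0$.

**Theorem 3.** *(a) For every norm, $(P_n)$ can be coupled with a Brownian motion $B$ of covariance $\operatorname{diag}(r)-rr^\top$ so that*
$$\limsup_{n\to\infty}\frac{\|P_n-r-\varepsilon_nB(1/\varepsilon_n)\|}{\varepsilon_n\log n}=\frac12\max_{i\le d+1}\|e_i-r\|\quad\text{a.s.}$$
*No coupling gives a smaller value.*

*(b) Let $X=ZZ^\top-\Sigma$, where $Z\sim\mathrm{Normal}(0,\Sigma)$ and $\Sigma$ is nonsingular. For every Schatten norm on symmetric matrices, including the nuclear norm, $c$ is the largest eigenvalue of $\Sigma$.*

*Proof.* Consider a centered sum of independent unit-scale gamma variables with weights $f_i$, and let $M:=\max_i|f_i|$. Its cumulant generating function is at least $\sigma^2t^2/\{2(1+Mt)\}$ for $t>0$. It is at most $\sigma^2t^2/\{2(1-Mt)\}$ for $0<t<1/M$. Substituting $s=1/t\pm M$ in (1) gives $|H_\rho-\sigma\rho|\le M\rho^2/2$. For the sum or its negative, $H_\rho/\rho^2\to M/2$ as $\rho\to\infty$. The scalar constant is therefore $M/2$.

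For (a), take $X:=\sum_i\Gamma_i(1)(e_i-r)$. This vector is centered, and it is regular because a power of its characteristic function is integrable. By (2), $c=\frac12\max_i\|e_i-r\|$. The law of the iterated logarithm gives $(P_n-r)/\varepsilon_n=S_n+O(\log\log n)$ a.s. Theorem 1 now applies.

For (b), the Wishart density is bounded when there are enough degrees of freedom. For a symmetric matrix $\lambda$, the gamma weights of $\langle\lambda,X\rangle$ are twice the eigenvalues of $\Sigma^{1/2}\lambda\Sigma^{1/2}$. Hence $c=\sup_{|v|=1}\|\Sigma^{1/2}vv^\top\Sigma^{1/2}\|$, which is the stated value. $\square$

## Appendix A. Auxiliary lemmas

*Proof of Lemma 1.* For $y\ne0$, let $\mathcal C(y)$ be the set of pairs $(x,x')$ such that $\|x-x'\|<c_1|y|^2$ and the Euclidean distances from $x$ to $K_{|y|}$ and from $x'$ to $K'_{|y|}$ are less than $\varepsilon|y|^2$. These sets are nonempty and convex, and their graph is open.

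Recall that $I(x)=|x|^2/2-T_X(x)+O(|x|^4)$. Let $g$ be $q_X+\tau$ or $q_X+\chi(|\cdot|/\delta)\tau$. Then, uniformly in $\delta$,
$$I(y+g(y))=|y|^2/2+O(|y|^4),\qquad|x-g(x)|^2/2=I(x)+O(|x|^4),$$
and $|\nabla g(y)|\le C|y|$. Radial rescaling shows that $\mathrm{id}+g$ satisfies (b) for small $\rho$, with error $C\rho^3$. The same is true of $\mathrm{id}+q_{X'}$. In particular, $(y+q_X(y)+\tau(y),\,y+q_{X'}(y))\in\mathcal C(y)$ for $0<|y|\le2\rho_0$, if $\rho_0$ is small.

A partition of unity extends this pair from $\{|y|\le\rho_0\}$ to a smooth selection of $\mathcal C$ off the origin. We may prescribe admissible values at finitely many points outside that ball. By (2), every point of $K_{|y|}$ or $K'_{|y|}$ is a coordinate of an admissible value.

By continuity, (b) holds for $\rho$ slightly larger than $\rho_0$. For the remaining $\rho\le R$, each point of $K_\rho$ or $K'_\rho$ is approximated by points of strictly lower level, so by compactness finitely many prescribed values ensure (b). Finally, cut off both maps beyond radius $R$, and replace $\tau$ by $\chi(|\cdot|/\delta)\tau$ near the origin, where $2\delta<\rho_0$. $\square$

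**Lemma 2.** $\mathbb P(\mathcal G^c)=O(e^{-\sqrt L})$.

*Proof.* We use Gaussian concentration and union bounds.

The seminorm $\{\sum_r\mathcal E(i,r)\}^{1/2}$ has mean at most $C\sqrt L$ by Doob's inequality. It is at most $C|z|$ by Hardy's inequality. This gives (G1).

For (G2), consider the nodes of a given length and number of children that meet a fixed arc of that length. The maximum of the relevant norms is 1-Lipschitz and has mean $O(1)$. Use the deviation $\{2\log(N/|J|)+L^{2/3}\}^{1/2}$, and sum over $N/|J|$ arcs and $O(L)$ types of node.

For (G3), let $r$ be the node length at level $j$. The children at distance more than $r/k$ from $i$ contribute to $|z^J|^2$ at most the sum of $|z_l|^2$ over $r/k<|l-i|\le r$. The other children contribute at most $C\mathcal E(i,2r/k)$. Hence $\sum_jU_j^2\le C|z|^2$. As the $U_j$ are seminorms, $\{\sum_j(U_j-L^{1/4}/2)_+^2\}^{1/2}$ is $C$-Lipschitz. Its mean tends to zero, and four times its square dominates the sum in (G3). $\square$

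**Lemma 3.** *Let $F$ be a field on a Euclidean space with $\langle F(\xi),\xi\rangle=0$.*

*(a) If $F$ is a homogeneous quadratic polynomial, then $F-\mathbb EF$ is divergence free.*

*(b) If $F(0)=0$ and $F$ is locally Lipschitz with $|\nabla F(\xi)|\le K|\xi|$, there is a divergence-free field $F^\sim$ such that $F^\sim-F$ vanishes off the support of $F$ and is bounded in terms of $K$ and the dimension.*

*Proof.* For (a), the Laplacian of $\langle F,\xi\rangle=0$ gives $\operatorname{div}F=-\langle\mathbb EF,\xi\rangle=\langle F-\mathbb EF,\xi\rangle$. Gaussian integration by parts concludes.

For (b), the matrix $B_{ij}:=(F_i\xi_j-\xi_iF_j)/|\xi|^2$ is antisymmetric and Lipschitz, and $B\xi=F$. Set $F_i^\sim:=F_i-\sum_j\partial_jB_{ij}$. Then $\mathbb E\langle\nabla f,F^\sim\rangle=\mathbb E\sum_{i,j}B_{ij}\partial_i\partial_jf=0$. $\square$

In the next lemma, $u\in\mathbb R^k$ has zero sum and path $w$. Let $\Omega(t,r)$ be the oscillation of $w$ on $[t-r,t+r]\cap[0,k]$. Expectations refer to the standard Gaussian law on zero-sum arrays.

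**Lemma 4.** *There are quadratic forms $G^\pm(t)$ in $u$, $t=0,\dots,k$, which vanish for $t\in\{0,k\}$ and satisfy*
$$\sum_i\{G^\pm(i)-G^\pm(i-1)\}u_i=\sum_iu_i^3.\tag{15}$$
*Their centered versions $\bar G^\pm:=G^\pm-\mathbb EG^\pm$ satisfy*
$$\pm\bar G^\pm(t)\le\log k+C_\theta\{1+\Omega(t,k)^2/k\},\qquad\theta k\le t\le(1-\theta)k,\tag{16}$$
*and, for every $t$, $|\bar G^\pm(t)|\le C\sum_r\{1+\Omega(t,r)^2/r\}$, where $r=1,2,4,\dots,k$.*

*Proof.* It suffices to construct $G^+$, since we can take $G^-(t):=-G^+(k-t)$ evaluated on the reversed array. Let $m(a,b):=\{w(b)-w(a)\}/(b-a)$, and define
$$\begin{aligned}G^+(t):={}&\frac12\int_0^t\!\!\int_t^km(a,b)^2\,\frac{(t-a)-5(b-t)}{(b-a)^2}\,db\,da\\&+\frac52\int_t^km(0,b)^2\,\frac tb\,db-\frac12\int_0^tm(a,k)^2\,\frac{k-t}{k-a}\,da.\end{aligned}$$

The left side of (15) is $-\int G^+dw'$. Against $-dw'$ on $(a,b)$, the functions $(t-a)/(b-a)$ and $(b-t)/(b-a)$ integrate to $-(b-a)\partial_bm$ and $-(b-a)\partial_am$, respectively. The double integral therefore contributes
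$$\iint_{a<b}\big(\tfrac56\partial_a-\tfrac16\partial_b\big)m^3=\int(w')^3-\frac56\int m(0,b)^3db+\frac16\int m(a,k)^3da.$$
The single integrals contribute $-\frac56\int b\,\partial_bm(0,b)^3db$ and $\frac16\int(k-a)\,\partial_am(a,k)^3da$. Since $m(0,k)=0$, integration by parts shows that they cancel the last two terms. This proves (15).

The final bound of the lemma follows by splitting the integrals dyadically according to the length of the interval.

For (16), put $\rho:=\theta k$ and $\Omega:=\Omega(t,k)$. On $[0,\rho]$, define $f(y):=w(t+y)-w(t)$ and $g(x):=w(t)-w(t-x)$. Up to an error of at most $C\Omega^2/\rho$, we have
$$-2G^+(t)=\int_0^\rho\!\!\int_0^\rho\{f(y)+g(x)\}^2\frac{5y-x}{(x+y)^4}\,dx\,dy.$$
Up to an error of the same size, the square terms equal $\frac32\mathsf f^2+\frac12\mathsf g^2$, where $\mathsf f$ and $\mathsf g$ are the $L^2(0,\rho)$ norms of $f(y)/y$ and $g(x)/x$.

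A nonnegative kernel $K$, homogeneous of degree $-1$, has norm at most $\int_0^\infty K(1,y)y^{-1/2}dy$ on $L^2(0,\infty)$ (Hardy, Littlewood and Pólya, 1952, Theorem 319). The cross term is thus at most $2\kappa\,\mathsf f\mathsf g$ in absolute value, where
$$\kappa=\int_0^1|6s-1|\sqrt{s(1-s)}\,ds\le\frac\pi4+\frac8{15}6^{-3/2}<0.83<\frac{\sqrt3}2.$$
Hence $\frac32\mathsf f^2+\frac12\mathsf g^2-2\kappa\,\mathsf f\mathsf g\ge0$, and $G^+(t)\le C\Omega^2/\rho$.

Lastly, with $r=b-a$, we have $\mathbb Em^2\le1$, and $|\mathbb Em^2-1/r|\le1/k+C/r^2$ for $r\ge1$. Since $\frac12\int_0^1(1-6s)\,ds=-1$, it follows that $|\mathbb EG^+(t)+\log k|\le C_\theta$. This proves (16). $\square$

## Appendix B. Proof of Proposition 1

We treat $X$ and omit the subscript $X$. The proof for $X'$ is identical. Let $m:=k_0\ell$.

### B.1 Two coupling lemmas

Bounds of the following type for log-Lipschitz perturbations appear in Khudiakova, Maas and Pedrotti (2024).

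**Lemma 5.** *Consider a law on $\mathbb R^d$ with density proportional to $e^{-|x|^2/2+\psi_1+\psi_2}$, where $\psi_1$ is $a$-Lipschitz and $|\psi_2|\le b\le1$. It can be coupled with a standard Gaussian vector within distance $C(a+b)$ a.s.*

*Proof.* The law is that of Föllmer's process at time one (Lehec, 2013). This is a Brownian motion with drift $\nabla\log\mathbb Ee^{(\psi_1+\psi_2)(x+\sqrt sZ)}$ at time $1-s$, where $Z$ is standard Gaussian. The drift equals $s^{-1/2}$ times the mean of $Z$ under the corresponding tilt.

Under the tilt by $\psi_1$ alone, integration by parts gives $|\mathbb EZ|\le a\sqrt s$ and $(\mathbb E|Z|^2)^{1/2}\le\sqrt d+a\sqrt s$. The further tilt by $\psi_2$ changes the mean by at most $Cb\,\mathbb E|Z|$. The drift is therefore at most $C(a+b/\sqrt s)$. Integrate over $s$. $\square$

**Lemma 6.** *Let $P_\ell,Q_\ell$ satisfy large deviation upper bounds with speed $\ell$ and good rate functions vanishing only at the origin. Let $\mathcal R$ be an open relation containing $(0,0)$. Suppose that every nonzero point of $P$-rate at most $R^2/2$ has a neighborhood $U$ for which there is a set $U'$ with $U\times U'\subset\mathcal R$ and $P_\ell(U)=o(Q_\ell(U'))$. Suppose also the symmetric condition. Then, for large $\ell$, some coupling gives $\overline{\mathcal R}$ probability at least $1-e^{-\ell R^2/2}$.*

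*Proof.* By Strassen's (1965) theorem, it suffices to show that $P_\ell(E)+Q_\ell(E')\le1+e^{-\ell R^2/2}$ whenever $E\times E'$ misses $\mathcal R$.

Choose an open rectangle $U_0\times U_0'\subset\mathcal R$ containing $(0,0)$. Either $E$ misses $U_0$ or $E'$ misses $U_0'$. By symmetry, assume the former. Cover the part of the compact sublevel set outside $U_0$ by finitely many of the neighborhoods $U$. The complement of these neighborhoods and $U_0$ has $P_\ell$-mass at most $e^{-\ell R^2/2}$. If $E$ meets $U$, then $E'$ misses $U'$. For large $\ell$, the neighborhoods meeting $E$ thus have total mass at most $1-Q_\ell(E')$. $\square$

### B.2 The block endpoints

Let $p_M$ be the density of $S_M$. In the lattice case, let it be the probability mass function divided by the cell volume of the minimal lattice. Take an even smooth cutoff $\vartheta$ with small support, equal to one near zero, and set
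$$g_M(x):=(2\pi)^{-d}\int\vartheta(s)\,e^{M\Lambda(\mathrm is)-\mathrm i\langle s,x\rangle}\,ds.$$
By regularity and Fourier inversion, $|p_M-g_M|\le Ce^{-M/C}$ for large $M$.

Restrict the integral to a cube on which $\vartheta=1$, and shift the contour to the saddle point $\nabla I(x/M)$. Laplace's method gives, for some $\kappa_0>0$ and all $|x|\le\kappa_0M$,
$$g_M(x)=\frac{\{\det\nabla^2I(x/M)\}^{1/2}}{(2\pi M)^{d/2}}\,e^{-MI(x/M)}\{1+O(1/M)\}.\tag{17}$$
For $|x|>\kappa_0M$, a small fixed shift in the direction of $x$ gives $|g_M(x)|\le Ce^{-M/C}$. The function $g_M$ is the convolution of a probability law with a fixed Schwartz function, so the integral and the lattice sums of $|g_M|$ are bounded.

Let $m\le M\le n$ and $|x|\le10\sqrt{ML}$. Consider the weight $g_M(x/2+v)g_M(x/2-v)$ on the window $|v|\le10\sqrt{ML}$. Its integral over the window is
$$g_{2M}(x)\{1+O(n^{-3})\}.\tag{18}$$
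This follows from Parseval's identity and the preceding tail bounds, when $k_0$ is large. Since the weight has a Fourier transform with small support, Poisson summation gives the same value for its sum over any translate of the lattice, multiplied by the cell volume.

Put $t:=(2/M)^{1/2}\{\nabla^2I(x/(2M))\}^{1/2}v$. The odd terms in (17) cancel, so in this variable the weight has the form in Lemma 5, with $a+b\le CL^{3/2}/M$. Extend $\psi_1$ outside the window as a Lipschitz function, and extend $\psi_2$ by zero. This does not affect (18). Call the resulting probability law $\mu_{M,x}$. Since $\{\nabla^2I(s)\}^{-1/2}=\mathrm{Id}+3q(s,\cdot)+O(|s|^2)$, Lemma 5 couples $v\sim\mu_{M,x}$ with a standard Gaussian vector $\zeta$ so that
$$\big|v-\sqrt{M/2}\,\{\zeta+3q(x/(2M),\zeta)\}\big|\le CL^{3/2}/\sqrt M.\tag{19}$$

Apply Lemma 5 to (17) on $|x|\le\sqrt nL^{1/8}$, spreading lattice atoms over their cells. This couples $S_n$ with the Gaussian endpoint within $CL^{1/4}$, with probability $1-o(1/L)$. Then generate dyadic midpoints down to the blocks, using $\mu_{M,x}$ and (19). Use an arbitrary coupling if $x$ is out of range. The vectors $\zeta$ are independent, and they determine the Gaussian block sums.

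At a node with normalized Gaussian sum $Z$, (19) creates the error $\frac32q(Z,\zeta)$. The remainder is at most $CL^{3/2}/\sqrt M$ as long as the earlier errors are at most $CL$. Along a branch, the main terms add up to at most $CL$ by (G1), and the remainders to $o_*(L)$.

By induction, with probability $1-o(1/L)$, each dyadic increment over $M$ steps is at most $2\sqrt{ML}$. On the same event, the error at the block endpoints is the path of $Q^{\mathcal T_0}$, up to $o_*(L)$. There the normalizing constants (18) telescope. The endpoints $x_j$, restricted to this event, therefore have a density at most
$$\{1+O(n^{-2})\}\prod_jg_m(x_j-x_{j-1}).\tag{20}$$

In the lattice case, the interior endpoints must still be rounded. Define a lattice version of $\mu_{m,x}$ by using the values of its weight inside the window and its cell averages outside. Spreading the atoms over their cells in proportion to the weight adds at most $C\sqrt{L/m}$ to $b$ in Lemma 5. Hence a Markov kernel sends $\mu_{m,x}$ to its lattice version and moves points by $o_*(L)$.

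Apply this kernel to each endpoint of odd index, given its neighbors, and then to each interior endpoint of even index. By (18), the bound (20) is preserved, with Lebesgue measure replaced by normalized counting measure.

In both cases, $g_m$ may be replaced by $p_m$ in (20). The constructed endpoints can thus be made equal to the true block endpoints of $S$ with probability $1-o(1/L)$.

### B.3 The interior of a block

Condition on all the variables constructed so far. The blocks of $S$ are then independent bridges. Consider one with sum $ms$, where $|s|\le C'/\sqrt{k_0}$. Tilt $X$ to have mean $s$. This leaves the bridge unchanged, and the centered rate function becomes
$$I_s(x):=I(s+x)-I(s)-\langle\nabla I(s),x\rangle.$$
By (4), there is a $B_0$, depending on $\varepsilon$, such that $\mathbb E_s\exp\{(\|X\|-B_0)/(2c_1)\}\le1$ for all small $s$. We take $\eta\le\varepsilon/(B_0+1)$. For each site $i$ of the block, define
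$$x_i:=\ell^{-1}\sum X_j-s,\qquad r_i:=\Big(\ell^{-1}\sum\|X_j\|-B_0\Big)_+,$$
where the sums run over the steps of the site.

*Large deviations.* Without conditioning, the bounds of Cramér and Chernoff give a large deviation upper bound for $(x,r)$ with rate
$$\mathcal I(x,r):=\sum_i\max\{I_s(x_i),\,r_i/(2c_1)\},$$
and a lower bound for $x$ with rate $\sum_iI_s(x_i)$. Both bounds persist for the bridge, on the subspace $\sum_ix_i=0$, as we now check.

For the upper bound in the lattice case, the conditioning event has probability at least $m^{-d/2}/C$ by (17). In the density case, fix $j$ such that the tilted sum of $j$ steps has a uniformly bounded density. Any $m-j$ steps of the bridge then have a density at most $Cm^{d/2}$ with respect to the product law. Outside a superexponentially small event, there are $j$ steps that are all shorter than $\sqrt\ell$. Omitting them changes $(x,r)$ by $o(1)$, and there are at most $m^j$ choices.

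For the lower bound, fix a small $\gamma>0$. Prescribe centered slopes near $(1-\gamma)x_i$ in all sites but the last, and near $x_{k_0}$ in the first $(1-\gamma)\ell$ steps of the last site. By (17), the remaining steps close the bridge at an arbitrarily small exponential cost. Now let $\gamma\to0$.

*The relation.* Let $(u,y)$ be $\ell^{-1/2}$ times a standard Gaussian vector, where $u$ ranges over zero-sum arrays in $(\mathbb R^d)^{k_0}$ and $y\in\mathbb R^{k_0}$. Put $h_s(v):=h(v)+3q(s,v)$. We apply Lemma 6 to the relation
$$|x-\Pi h_s(u)|_1<8\varepsilon R^2,\qquad r_i<c_1(|u_i|^2+y_i^2)+1\quad\text{for all }i.\tag{21}$$

For $\rho\le R$ and small $s$, the sets $h_s(\{|v|\le\rho\})$ and $\{I_s\le\rho^2/2\}$ are within Euclidean Hausdorff distance
$$2\varepsilon\rho^2+C|s|^2\rho.\tag{22}$$
For $\rho$ below a fixed threshold smaller than $\delta$, this follows as in Lemma 1 from
$$I_s(x)=\tfrac12|x|^2-3\langle q(s,x),x\rangle-T(x)+O(|s|^2|x|^2+|s||x|^3+|x|^4).$$
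Above the threshold, it follows from Lemma 1(b) and continuity in $s$. We now verify the two conditions of Lemma 6 for large $k_0$.

First, let $0<\mathcal I(x,r)\le R^2/2$. By (22), there is an array $v$ with $|v_i|^2\le2I_s(x_i)$ and $|x-h_s(v)|_1\le3\varepsilon R^2$. Since $\sum_ix_i=0$, the mean of $v$ is at most $C'/k_0$. Take
$$u:=\Pi v,\qquad y_i^2:=\max\{2I_s(x_i),r_i/c_1\}-|v_i|^2.$$
Lemma 1(a) gives $|\Pi h_s(v)-\Pi h_s(u)|_1\le C'/\sqrt{k_0}$. So (21) holds, and $(|u|^2+|y|^2)/2\le\mathcal I(x,r)$. Shrinking $(u,y)$ slightly makes this inequality strict. Small neighborhoods of the two points then have the required property.

Conversely, let $0<|u|^2+|y|^2\le R^2$. By (22), choose $x_i^0$ close to $h_s(u_i)$ with $I_s(x_i^0)\le|u_i|^2/2$. Then $|\sum_ix_i^0|\le C'|u|$. Subtract this sum in equal parts from the entries in $E:=\{i:|u_i|\le\delta\}$, a set that omits at most $C'$ indices.

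On $E$, we have $|\nabla I_s(x_i^0)-u_i|\le C(|s||u_i|+|u_i|^2)$. As $\sum_iu_i=0$, it follows that $|\sum_{i\in E}\nabla I_s(x^0_i)|\le C'|u|$. The subtraction thus increases the total rate by at most $C'|u|^2/k_0$.

Multiply the resulting zero-sum array by $1-k_0^{-2/3}$, and call the result $x$. This moves the array by at most $C'k_0^{-1/6}$ in $|\cdot|_1$. By convexity,
$$\sum_iI_s(x_i)<\tfrac12(|u|^2+|y|^2).$$
The first condition in (21) holds, and $2c_1I_s(x_i)\le c_1|u_i|^2+1/4$. Take for $U'$ the set of $(\tilde x,r)$ with $\tilde x$ near $x$ and $r_i<2c_1I_s(x_i)+1/4$ for all $i$. By the upper bound with rate $\mathcal I$, the restriction on $r$ removes an exponentially small fraction of the mass. This verifies the second condition.

The argument applies along every convergent sequence of values of $s$, so its conclusion is uniform in $s$. The couplings can be chosen measurably in $s$, by measurable selection of optimal couplings. In each block, (21) holds with non-strict inequalities outside an event of probability $e^{-\ell R^2/2}\le n^{-4}$.

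*Conclusion.* The conditional law of $(u,y)$ does not depend on the block endpoints. Hence the arrays $\sqrt\ell\,(u,y)$, together with the Gaussian block sums, define a standard Gaussian $\omega$. Multiply (21) by $\ell$. In a block $B$, the centered site increments of $S$ are then
$$\sqrt\ell\,u^B+3q(\sqrt\ell s,u^B)+\Pi\{q(u^B)+\varphi(u^B)\},$$
up to $C\varepsilon L$ in $|\cdot|_1$. By Section B.2, $|\sqrt\ell s-\bar z^B|\le CL/(k_0\sqrt\ell)$. Replacing $\sqrt\ell s$ by $\bar z^B$ therefore costs $o_*(L)$. By (6), so does replacing $\varphi(u^B)$ by $\varphi(z^B)$. This gives the representation in Proposition 1, and the second part of (21) gives the bound on the norms of the steps. $\square$
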